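# A short proof of finite-dimensional observer-based boundary stabilization of 1-D reaction-diffusion equations with Dirichlet or Neumann measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the output feedback stabilization of linear 1-D reaction-diffusion equations with Dirichlet actuation and a distributed, Dirichlet, or Neumann measurement. For gains that assign a prescribed decay rate to the slow modes, Lhachemi and Prieur gave matrix inequalities that imply exponential stability in $H^1$ norm and are feasible for large observer orders. We prove both assertions, for the same controller and the same inequalities, by one elementary argument. Each stable mode is weighted by its own decay margin. This gives an explicit solution of the main matrix inequality for every order, built from a single Lyapunov equation of fixed size. No estimate on matrices of growing dimension and no spectral asymptotics are needed.

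## 1 Introduction

A reaction-diffusion equation has finitely many unstable modes, which suggests stabilizing it with a finite-dimensional controller. The difficulty is that the neglected modes are excited by the input and return to the controller through the measurement. Finite-dimensional compensators overcoming this effect go back to Sakawa [13], Curtain [2], and Balas [1]. Katz and Fridman [6] later obtained LMI conditions on the order of the observer when the input or the output operator is bounded. Dirichlet actuation was then combined with a point measurement in [7], and with a Dirichlet or Neumann boundary measurement by Lhachemi and Prieur [9].

The main step in [9] is the feasibility of the LMIs for a large order $N$. It has four ingredients:

- a lemma, generalized from [6], that bounds uniformly in $N$ the solution of a Lyapunov equation of size $2N+1$;
- a rescaling of the observation errors, specific to each measurement, that makes this lemma applicable;
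- asymptotic estimates of the eigenvalues and of the traces of the eigenfunctions;
- multipliers tuned as powers of $N$, such as $N^{1/8}$ and $N^{-3/16}$ in the Neumann case.

This paper proves the three theorems of [9] without these ingredients. We give every stable mode, whether of the plant, of the observer, or of the error, a weight proportional to its decay margin. Completing one square then handles all of them. The resulting dissipation has the strength of the $H^2$ norm, so it dominates any measurement that is continuous on $H^2$. The Neumann trace is thus no harder than a distributed measurement, and feasibility follows by adding three one-line inequalities. As by-products, the diffusion coefficient need only be $\mathcal C^1$, and the overshoot constant can be taken independent of $N$ for large $N$.

Several ideas come from earlier work. The controller, and eigenvalue weights on the neglected modes, are those of [6,9]. The fact that feasibility is governed by a block of fixed size is due to Katz, Basre, and Fridman [5,8]. They treat Neumann actuation with a distributed measurement and indicate extensions to other equations. Their argument sends the weight of the remaining errors to infinity; see also [15], where a second weight tends to zero. Our weights are explicit and require neither a limit nor a Schur complement. Summarizing the neglected modes by one gain, computed by a weighted Cauchy–Schwarz inequality, follows the residue separation of Selivanov and Fridman [14], who study Neumann actuation in $L^2$ norm with Riccati-based gains.

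Among other approaches, the small-gain proof of Grüne and Meurer [4] uses a uniform bound on matrix exponentials of growing size. It also assumes bounded output coefficients, which excludes the Neumann trace. Natarajan and Paunonen [10] allow outputs as unbounded as ours, in an abstract setting, with a different controller based on filters, Galerkin approximation, and balanced truncation. See also [12] for abstract systems with unbounded outputs.

Section 2 collects the facts we use. Section 3 proves stabilization for a general measurement, and Section 4 deduces the theorems of [9]. Section 5 makes the order explicit for constant coefficients, and Section 6 concludes.

## 2 Notation and properties

We write $\|\cdot\|$ for the Euclidean norm and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(0,1)$. The relation $U\asymp V$ means that each quantity is bounded by a constant multiple of the other.

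Throughout, $p\in\mathcal C^1([0,1])$, $q\in\mathcal C^0([0,1])$, $p>0$, $q\ge0$, and $q_c\in\mathbb R$. Let $\mathcal Bh$ stand for either $h'(0)$ or $h(0)$, and set
$$
\mathcal Ah=-(ph')'+qh,\qquad D(\mathcal A)=\{h\in H^2(0,1):\ \mathcal Bh=h(1)=0\}.
$$
This operator is self-adjoint. Its eigenvalues $0<\lambda_1<\lambda_2<\cdots$ tend to infinity, and its unit eigenfunctions $\phi_n$ form a Hilbert basis. On $D(\mathcal A)$,
$$
\|h\|_{H^k}^2\asymp\sum_{n\ge1}\lambda_n^k\langle h,\phi_n\rangle^2,\qquad k=0,1,2. \tag{1}
$$
For $k=1$ this follows from integration by parts and Poincaré's inequality. For $k=2$ it says that $\mathcal A$ is an isomorphism from $D(\mathcal A)$, with the $H^2$ norm, onto $L^2$.

Let $\mathcal C$ be a continuous linear form on $H^2(0,1)$, and let $c_n=\mathcal C\phi_n$. The form $\mathcal C\mathcal A^{-1}$ is bounded on $L^2$ and has Fourier coefficients $c_n/\lambda_n$. Hence
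$$
\sum_{n\ge1}\frac{c_n^2}{\lambda_n^2}<\infty,\qquad \mathcal Ch=\sum_{n\ge1}c_n\langle h,\phi_n\rangle\quad\text{for }h\in D(\mathcal A). \tag{2}
$$

Finally, given $\delta>0$, put $\partial_\delta=\frac{d}{dt}+2\delta$. If a scalar function satisfies $\dot\xi=-(\mu+\delta)\xi+f$, then
$$
\partial_\delta(\mu\xi^2)=f^2-\mu^2\xi^2-(f-\mu\xi)^2\le f^2-\mu^2\xi^2. \tag{3}
$$

## 3 Case of a measurement continuous on $H^2$

For $t>0$ and $x\in(0,1)$, the plant is
$$
\begin{aligned}
&z_t=(pz_x)_x+(q_c-q)z,\qquad z(0,\cdot)=z_0,\\
&\mathcal Bz(t,\cdot)=0,\qquad z(t,1)=u(t),\qquad y(t)=\mathcal Cz(t,\cdot).
\end{aligned} \tag{4}
$$

### 3.1 Spectral reduction

Take $\psi(x)=x^2$ if $\mathcal Bh=h'(0)$, and $\psi(x)=x$ if $\mathcal Bh=h(0)$. With $w=z-\psi u$, $v=\dot u$, and $\tilde y=y-(\mathcal C\psi)u$, the plant becomes
$$
\dot w=-\mathcal Aw+q_cw+au+bv,\qquad \tilde y=\mathcal Cw,
$$
where $a=(p\psi')'+(q_c-q)\psi$ and $b=-\psi$ belong to $L^2$. Denoting by $w_n,a_n,b_n$ the coefficients in the basis $(\phi_n)$, we get
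$$
\dot w_n=(q_c-\lambda_n)w_n+f_n,\qquad f_n=a_nu+b_nv. \tag{5}
$$

### 3.2 Control design

Fix $\delta>0$ and $N_0\ge1$ such that the decay margins satisfy
$$
\mu_n:=\lambda_n-q_c-\delta>0\qquad\text{for all }n>N_0. \tag{6}
$$
For $N\ge N_0+1$, the controller of [9] is
$$
\begin{aligned}
\dot u&=v=K\operatorname{col}(u,\hat w_1,\dots,\hat w_{N_0}),\\
\dot{\hat w}_n&=(q_c-\lambda_n)\hat w_n+f_n+l_n\Big(\tilde y-\sum_{i=1}^Nc_i\hat w_i\Big),\quad \hat w_n(0)=0,\quad 1\le n\le N,
\end{aligned} \tag{7}
$$
with $K\in\mathbb R^{1\times(N_0+1)}$, $L=\operatorname{col}(l_1,\dots,l_{N_0})$, and $l_n=0$ for $n>N_0$. With $n$ running from $1$ to $N_0$, define
$$
A_0=\operatorname{diag}(q_c-\lambda_n),\quad
A_1=\begin{bmatrix}0&0\\ \operatorname{col}(a_n)&A_0\end{bmatrix},\quad
B_1=\begin{bmatrix}1\\ \operatorname{col}(b_n)\end{bmatrix},\quad
C_0=[c_1\ \cdots\ c_{N_0}].
$$
The gains are required to satisfy
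$$
\text{all eigenvalues of }A_1+B_1K\text{ and }A_0-LC_0\text{ have real part less than }-\delta. \tag{8}
$$

**Remark 1.** As noted in [9], such gains exist when $c_n\ne0$ for all $n\le N_0$. Indeed, $(A_0,C_0)$ is then observable. Moreover, Green's formula shows that $z_n=w_n-b_nu$ obeys $\dot z_n=(q_c-\lambda_n)z_n-p(1)\phi_n'(1)u$, and $\phi_n'(1)\neq0$. So $(A_1,B_1)$ is a controllable diagonal system preceded by an integrator, hence controllable.

Let $e_n=w_n-\hat w_n$ and
$$
Y=\operatorname{col}(u,\hat w_1,\dots,\hat w_{N_0},e_1,\dots,e_{N_0}),\qquad
r=\sum_{n=N_0+1}^Nc_ne_n,\qquad \zeta=\sum_{n>N}c_nw_n .
$$
By (2), the factor of $l_n$ in (7) equals $\sum_{i\le N_0}c_ie_i+r+\zeta$. Therefore
$$
\begin{aligned}
\dot Y&=F_0Y+\mathcal L_0(r+\zeta),\\
\dot{\hat w}_n&=-(\mu_n+\delta)\hat w_n+f_n, &&N_0<n\le N,\\
\dot e_n&=-(\mu_n+\delta)e_n, &&N_0<n\le N,
\end{aligned} \tag{9}
$$
where, with $\tilde L=\operatorname{col}(0,L)$,
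$$
F_0=\begin{bmatrix}A_1+B_1K&\tilde LC_0\\0&A_0-LC_0\end{bmatrix},\qquad
\mathcal L_0=\begin{bmatrix}\tilde L\\-L\end{bmatrix}.
$$
These two matrices do not depend on $N$. We abbreviate (9) as
$$
\dot X=FX+\mathcal L\zeta,\qquad X=\operatorname{col}(Y,\hat w_{N_0+1},\dots,\hat w_N,e_{N_0+1},\dots,e_N).
$$
Define the symmetric matrix $G$ by $X^\top GX=\|a\|_{L^2}^2u^2+\|b\|_{L^2}^2v^2$, and let $g=\|a\|_{L^2}^2+\|b\|_{L^2}^2\|K\|^2$. Then
$$
\frac12\sum_{n\ge1}f_n^2\le X^\top GX\le g\|Y\|^2. \tag{10}
$$

### 3.3 Stability analysis

For $N\ge N_0$, let
$$
\tau_N=\sum_{n>N}\frac{c_n^2}{\mu_n^2}.
$$
Since $\mu_n\asymp\lambda_n$ for $n>N_0$, (2) shows that $\tau_N$ is finite and tends to zero. Let also
$$
\Theta_1(P,\beta,\kappa)=\begin{bmatrix}F^\top P+PF+2\delta P+\kappa G&P\mathcal L\\ \mathcal L^\top P&-\beta\end{bmatrix}.
$$
The condition $\Theta_1\preceq0$ says exactly that
$$
\partial_\delta(X^\top PX)\le\beta\zeta^2-\kappa X^\top GX \tag{11}
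$$
for all values of $X$ and $\zeta$, the derivative being computed from (9).

**Theorem 1.** *Let $p,q,q_c,\mathcal B,\mathcal C$ be as in Section 2, and assume (6) and (8).*

*(i) Let $N\ge N_0+1$, and suppose that $P\succ0$ and $\beta,\kappa>0$ satisfy*
$$
\Theta_1(P,\beta,\kappa)\preceq0,\qquad 2\beta\tau_N\le\kappa. \tag{12}
$$
*Then there is $M>0$ with the following property. Whenever $z_0\in H^2(0,1)$, $\mathcal Bz_0=0$, and $z_0(1)=u(0)$, the system (4), (7) has a unique classical solution, with $w\in\mathcal C^0(\mathbb R_+;D(\mathcal A))\cap\mathcal C^1(\mathbb R_+;L^2(0,1))$, and for all $t\geq0$*
$$
u(t)^2+\sum_{n=1}^N\hat w_n(t)^2+\|z(t,\cdot)\|_{H^1}^2\le Me^{-2\delta t}\big(u(0)^2+\|z_0\|_{H^1}^2\big). \tag{13}
$$

*(ii) There are $\beta,\kappa>0$, independent of $N$, such that $\Theta_1(P,\beta,\kappa)\preceq0$ has a solution $P\succ0$ for every $N\ge N_0+1$. In particular, (12) is feasible for all large $N$.*

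**Proof.** (i) For well-posedness we use a standard perturbation theorem [3, Thm. III.2.10]: adding an operator of relative bound zero to the generator of an analytic semigroup gives such a generator, with the same domain. On $\mathbb R^{N+1}\times L^2$, the closed-loop operator is the sum of $\operatorname{diag}(0,-\mathcal A)$, a bounded operator, and a fixed vector times $\mathcal Cw$. Splitting the series (2) at a large index gives $|\mathcal Cw|\le\eta\|\mathcal Aw\|_{L^2}+C_\eta\|w\|_{L^2}$ for any $\eta>0$, so the theorem applies. Since $w(0)\in D(\mathcal A)$, there is a unique solution with the stated regularity.

Consider
$$
V=X^\top PX+\frac\kappa2\sum_{n>N}\mu_nw_n^2 .
$$
The series can be differentiated term by term because $\mathcal Aw$ and $\dot w$ are continuous in $L^2$. We apply (11) to the first term and (3) to each $w_n$. We then use (10) and the Cauchy–Schwarz inequality $\zeta^2\le\tau_N\sum_{n>N}\mu_n^2w_n^2$:
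$$
\partial_\delta V\le\beta\zeta^2-\kappa X^\top GX+\frac\kappa2\sum_{n>N}\big(f_n^2-\mu_n^2w_n^2\big)
\le\Big(\beta\tau_N-\frac\kappa2\Big)\sum_{n>N}\mu_n^2w_n^2\le0 .
$$
Thus $V(t)\le e^{-2\delta t}V(0)$. Now $X$ is an invertible linear function of $(u,\hat w_1,\dots,\hat w_N,w_1,\dots,w_N)$, and $z=w+\psi u$. Hence (1) gives $V\asymp u^2+\sum_{n\le N}\hat w_n^2+\|z\|_{H^1}^2$. As $\hat w_n(0)=0$, this proves (13).

(ii) By (8), $F_0+\delta I$ is Hurwitz. Let $P_0\succ0$ solve
$$
F_0^\top P_0+P_0F_0+2\delta P_0=-4I,
$$
and fix positive numbers such that
$$
\beta>\|P_0\mathcal L_0\|^2,\qquad \kappa g\le1,\qquad \rho>\beta\tau_{N_0}. \tag{14}
$$
None of them depends on $N$. With all sums taken over $N_0<n\le N$, define $P\succ0$ by
$$
X^\top PX=Y^\top P_0Y+\frac\kappa2\sum\mu_n\hat w_n^2+\rho\sum\mu_ne_n^2. \tag{15}
$$
Along (9), the three terms satisfy
$$
\begin{aligned}
\partial_\delta\big(Y^\top P_0Y\big)&=-4\|Y\|^2+2Y^\top P_0\mathcal L_0(r+\zeta)\le-2\|Y\|^2+\beta r^2+\beta\zeta^2,\\
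\partial_\delta\Big(\frac\kappa2\sum\mu_n\hat w_n^2\Big)&\le\frac\kappa2\sum f_n^2\le\|Y\|^2,\\
\partial_\delta\Big(\rho\sum\mu_ne_n^2\Big)&\le-\rho\sum\mu_n^2e_n^2\le-\beta r^2 .
\end{aligned}
$$
The first line is Young's inequality. The second uses (3) and (10). The third uses (3) and $r^2\le\tau_{N_0}\sum\mu_n^2e_n^2$. The right-hand sides add up to $\beta\zeta^2-\|Y\|^2$, which is at most $\beta\zeta^2-\kappa X^\top GX$. This is (11). Finally, $2\beta\tau_N\le\kappa$ for large $N$ because $\tau_N\to0$. ∎

**Remark 2.** With the choice (15), $V\asymp u^2+\sum_{n\le N}\lambda_n\hat w_n^2+\sum_{n\ge1}\lambda_nw_n^2$ with constants independent of $N$, because $\hat w_n^2+e_n^2\asymp\hat w_n^2+w_n^2$. So, for $\beta,\kappa$ as in (14), a single constant $M$ in (13) serves all $N\geq N_0+1$ with $2\beta\tau_N\le\kappa$.

## 4 Case of a distributed, Dirichlet, or Neumann measurement

### 4.1 Design constraints

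The three settings of [9] are listed below, with $c\in L^2(0,1)$ and $\epsilon\in(0,1/2]$.

| Measurement | $\mathcal Bh$ | $\mathcal Ch$ | $s$ | $M_\phi$ |
|---|---|---|---|---|
| Distributed | $h'(0)$ | $\langle c,h\rangle$ | $-1$ | $\Vert c\Vert_{L^2}^2$ |
| Dirichlet | $h'(0)$ | $h(0)$ | $0$ | $\sum_{n\ge2}\phi_n(0)^2/\lambda_n$ |
| Neumann | $h(0)$ | $h'(0)$ | $1/2+\epsilon$ | $\sum_{n\ge2}\phi_n'(0)^2/\lambda_n^{3/2+\epsilon}$ |

In each case $\mathcal C$ is continuous on $H^2$, and
$$
\sum_{n\ge2}\frac{c_n^2}{\lambda_n^{1+s}}\le M_\phi<\infty. \tag{16}
$$
The finiteness of $M_\phi$ is only needed to state the constraints of [9], and is checked in the Appendix. For the two boundary measurements, $c_n\ne0$ for all $n$, because $\phi_n(0)$ and $\phi_n'(0)$ cannot both vanish. By Remark 1, gains satisfying (8) always exist in these two cases.

For $\alpha>1$ and $\beta,\gamma>0$, set
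$$
\Gamma(\lambda)=2\gamma\Big\{-\Big(1-\frac1\alpha\Big)\lambda+q_c+\delta\Big\}+\beta M_\phi\lambda^s .
$$
The constraints of [9] are
$$
\begin{aligned}
&\Theta_1(P,\beta,\alpha\gamma)\preceq0,\qquad \Theta_2:=\Gamma(\lambda_{N+1})\le0,\\
&\Theta_3:=2\gamma\Big(1-\frac1\alpha\Big)-\beta M_\phi\lambda_{N+1}^{s-1}\ge0\quad\text{(Neumann case only)}.
\end{aligned} \tag{17}
$$

**Remark 3.** For the boundary measurements, [9] writes $\Theta_1$ in the variable $SX$, where the diagonal matrix $S$ multiplies $e_n$, $N_0<n\le N$, by $\sqrt{\lambda_n}$ or by $\lambda_n$. This leaves $u$, $v$, and $\zeta$ unchanged. By (11), $\tilde P$ solves that version if and only if $P=S^\top\tilde PS$ solves ours, with the same $\alpha,\beta,\gamma$.

### 4.2 Stability analysis

The next statement contains the theorems of [9, Sections 3–5]. There, $p\in\mathcal C^2([0,1])$ is assumed for the boundary measurements, and feasibility in the Neumann case is shown with $\epsilon=1/8$.

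**Theorem 2.** *Let $p,q,q_c$ be as in Section 2. Take any of the three settings above, and assume (6) and (8).*

*(i) Let $N\ge N_0+1$. If (17) holds for some $P\succ0$, $\alpha>1$, $\beta,\gamma>0$, and (in the Neumann case) $\epsilon\in(0,1/2]$, then the conclusion of Theorem 1(i), including (13), holds.*

*(ii) Fix any $\alpha>1$ and, in the Neumann case, any $\epsilon\in(0,1/2)$. Then (17) is feasible for all large $N$, with $\beta$ and $\gamma$ independent of $N$.*

**Proof.** (i) We show that (17) implies (12) with $\kappa=\alpha\gamma$. The function $\Gamma$ is nonincreasing on $[\lambda_{N+1},\infty)$. This is clear if $s\le0$, and in the Neumann case $\Gamma'\le-\Theta_3$ on this interval because $0<s\le1$. So $\Gamma(\lambda_n)\le0$ for $n>N$. Multiplying by $\lambda_n$ gives
$$
\beta M_\phi\lambda_n^{1+s}\le2\gamma\lambda_n\Big(\mu_n-\frac{\lambda_n}\alpha\Big)\le\frac{\alpha\gamma}2\mu_n^2,
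$$
where the last step is $(\alpha\mu_n-2\lambda_n)^2\ge0$. Multiply by $2c_n^2/(\mu_n^2\lambda_n^{1+s})$, sum over $n>N$, and use (16). This yields $2\beta M_\phi\tau_N\le\alpha\gamma M_\phi$. Hence $2\beta\tau_N\le\alpha\gamma$; if $M_\phi=0$, this holds because $\tau_N=0$.

(ii) Take $\beta,\kappa,P$ from Theorem 1(ii) and set $\gamma=\kappa/\alpha$. Then $\Theta_1\preceq0$ for every $N\ge N_0+1$. Since $s<1$ and $\lambda_{N+1}\to\infty$, we have $\Theta_2\to-\infty$ and $\Theta_3\to2\gamma(1-1/\alpha)>0$. ∎

## 5 Illustration

Let $p=1$ and $q=0$, and take $\beta,\kappa$ from (14). Suppose that $N\ge N_0+1$ and $\lambda_{N+1}\ge2(q_c+\delta)$, so that $\mu_n\ge\lambda_n/2$ for $n>N$.

For the Dirichlet measurement, $\lambda_n=(n-\frac12)^2\pi^2$ and $c_n^2=2$. Thus $\tau_N\le8/(3\pi^4N^3)$, and (13) holds as soon as $N^3\ge16\beta/(3\pi^4\kappa)$.

For the Neumann measurement, $\lambda_n=n^2\pi^2$ and $c_n^2=2\lambda_n$. Thus $\tau_N\le8/(\pi^2N)$, and $N\ge16\beta/(\pi^2\kappa)$ suffices.

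These bounds are not optimized. To look for a smaller order one can solve (12), which is linear in $(P,\beta,\kappa)$. By the proof of Theorem 2(i), it is feasible for every $N$ for which (17) is.

## 6 Conclusion

We have recovered the stability and feasibility results of [9] from one Lyapunov equation of size $2N_0+1$ and the scalar inequality (3). Once the gains satisfy (8), the stabilization argument uses the measurement only through its continuity on $H^2$. Theorem 1 therefore also covers the measurement of $z$ or $z_x$ at any point of $[0,1]$ where the first $N_0$ coefficients $c_n$ are nonzero.

## Appendix: Finiteness of the constants $M_\phi$

The following lemma is not used in Theorem 1. Its proof is the classical way of bounding a spectral function by a Sobolev inequality (cf. [11]).

**Lemma.** *If $j\in\{0,1\}$ and $\theta>j+\frac12$, then $\sum_{n\ge1}\phi_n^{(j)}(0)^2/\lambda_n^\theta<\infty$.*

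**Proof.** For $\Lambda>0$, let $h=\sum_{\lambda_n\le\Lambda}\phi_n^{(j)}(0)\phi_n$ and $\sigma=\sum_{\lambda_n\le\Lambda}\phi_n^{(j)}(0)^2$. Then $h^{(j)}(0)=\sigma$. By (1), $\|h\|_{H^k}^2\le C\Lambda^k\sigma$ for $k=0,1,2$, with $C$ independent of $\Lambda$.

For $\chi\in H^1(0,1)$, integrating the identity $\chi(0)^2=\chi(x)^2-2\int_0^x\chi\chi'$ over $x\in(0,1)$ gives $\chi(0)^2\le3\|\chi\|_{L^2}\|\chi\|_{H^1}$. Taking $\chi=h^{(j)}$, we get $\sigma^2\le3C\Lambda^{j+1/2}\sigma$, so $\sigma\le3C\Lambda^{j+1/2}$.

The terms of the series with $\Lambda/2<\lambda_n\le\Lambda$ therefore add up to at most $3C\,2^\theta\Lambda^{j+1/2-\theta}$. These bounds are summable over $\Lambda=2^m\lambda_1$, $m\ge0$. ∎
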